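# The reach of variance: what target noise can make binned diffusion models generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the denoising score matching target has been proposed as a reason diffusion models generalize, but it is not known which distributions this noise can make a model generate. We answer this question exactly for linear denoisers built from $F$ local, equally likely bins, trained on $P$ noisy samples of a fixed finite training set, and sampled by exact integration of the probability flow ODE. We take $F,P\to\infty$ with $F/P\to0$, so that the estimator's bias and variance both vanish. The answer depends on $r=\lim F\log F/P$. As the bin layout varies, the possible limiting distributions are precisely those obtained by replacing the posterior over training examples, along each trajectory, with weights within Kullback–Leibler divergence $\log\frac1{1-r}$ of it (with any weights, if $r\ge1$). If the time cutoff is then sent to zero, the set of points that some layout can generate has three phases. It is the training set for $r=0$, the *flow complex* of the training set for $0<r<1$, and the convex hull for $r\ge1$.

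## 1 Introduction

A diffusion model that learns the exact score of a finite training set returns training examples. Vastola (2025) proposed that trained models avoid this partly because the target of denoising score matching (DSM) is noisy. That theory summarizes the estimator's fluctuations by their covariance, the *V-kernel*, which scales like $\kappa=F/P$ for a linear model with $F$ features and $P$ samples. Within a Gaussian approximation, an unbiased model generalizes exactly when its V-kernel is nonzero. The accompanying experiments show that gaps between examples get filled, and that the features and their orientation determine which ones.

This suggests a question. If features may be oriented in any way, but must be fine enough that their bias vanishes, what is the full range of distributions that target noise can produce? Are there gaps it can never fill?

Existing theory addresses different questions. Small mean-squared score error is known not to control the probability flow ODE (PF-ODE) without further regularity (Li et al., 2024; Beyler & Bach, 2025; Zhou, 2026; Cont, 2026). The counterexamples there are prescribed perturbations, so they do not say which failures training produces. With the exact score, trajectories approach the convex hull of the data (Wan et al., 2025) and are organized by its Voronoi diagram (Baptista et al., 2025). Almost all converge to examples, and the rest accumulate at critical points of the distance to the data (Liu & Zuazua, 2025; 2026). Artifacts of few-step samplers have been linked to the alpha complex (arXiv:2612.43481). We know of no characterization of the distributions that training noise can produce.

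In this paper, we give one for bin features, with the dimension and training set fixed, $\kappa\to0$, and the PF-ODE integrated exactly. We have three main findings.

1. **The control parameter is $\kappa\log F$.** The V-kernel tends to zero uniformly, yet suitable bins generalize whenever $r=\lim\kappa\log F$ is positive. No bins do when $r=0$.
2. **Noise acts as a control with an exact budget.** The attainable distributions are those of a sampler that may alter the posterior by KL divergence $\log\frac{1}{1-r}$. The budget becomes infinite at the coupon collector threshold $P=F\log F$.
3. **A finite budget fills specific gaps.** For every $0<r<1$, the points that can be generated as the time cutoff vanishes form the flow complex of Giesen & John (2003), an object from surface reconstruction.

The bins that attain a given distribution are designed for it, although they do not depend on the training samples. We also show that the mechanism operates on an ordinary rectangular grid in one dimension.

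## 2 Preliminaries

**Data distribution.** The training set consists of $M\ge2$ distinct points $\mu_1,\dots,\mu_M\in\mathbb R^D$ with mean zero. Let $H$ be their convex hull, $\operatorname{ri}H$ its relative interior, and $E$ their span. For a probability vector $\nu$, write $\langle\nu\rangle=\sum_a\nu_a\mu_a$.

**Forward/reverse diffusion.** We use the forward process $x\sim\mathcal N(\mu_a,t^2I)$ of Karras et al. (2022), with $t\in[\epsilon,T]$. Put $u=\log(T/t)\in[0,U]$, where $U=\log(T/\epsilon)$, and write $z=(x,u)\in Z=\mathbb R^D\times[0,U]$. The posterior and the optimal denoiser are
$$\pi_a(z)\propto e^{-|x-\mu_a|^2/2t^2},\qquad m(z)=\langle\pi(z)\rangle .$$
The PF-ODE is $x'=m(x,u)-x$, with seed $x(0)\sim p_{noise}=\mathcal N(0,T^2I)$.

**Denoising score matching.** We draw $P$ independent samples $(z^{(i)},a^{(i)})$. In each, $u$ has a fixed continuous positive density on $[0,U]$, the label $a$ is uniform and independent of $u$, and $x\sim\mathcal N(\mu_a,t^2I)$. Let $p$ be the law of $z$. In the denoiser form of DSM, a linear model $\hat m=\sum_{j\le F}w_j\phi_j$ minimizes $\sum_i|\hat m(z^{(i)})-\mu_{a^{(i)}}|^2$.

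**Bin features.** We fix $F=F(P)$ with
$$F\to\infty,\qquad \kappa=F/P\to0,\qquad \kappa\log F\to r\in[0,\infty]. \tag{1}$$
A *bin layout* assigns to each $P$ deterministic smooth functions $\phi_1,\dots,\phi_F\ge0$ on $Z$ that sum to one. Their *cores* $A_j=\{\phi_j=1\}$ and supports must satisfy:

- (B1) Edges are sharp: $P\,p(Z\setminus\bigcup_jA_j)\to0$.
- (B2) Bins are equally likely: $F\min_jp(A_j)\to1$.
- (B3) Bins are local: for each compact set, the largest diameter of a support meeting it tends to zero.

Let $\hat\nu_j$ be the empirical distribution of the labels in $A_j$. We set $w_j=\langle\hat\nu_j\rangle$, or $w_j=0$ if $A_j$ contains no sample. By (B1), this is the minimum-norm DSM minimizer with probability tending to one. Note that $\hat m$ takes values in $H$.

**Learned distribution.** Let $\hat q$ be the law of $x(U)$ under $x'=\hat m-x$, for a single trained model. We compare laws using $d(q,q')=\inf\mathbb E\min(1,|X-X'|)$, where the infimum is over couplings. This metrizes weak convergence.

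## 3 Approach: treating rare bins as controls

Judged by its first two moments, the estimator is asymptotically perfect.

**Proposition 3.1 (Bias and V-kernel vanish).** *Under (1), every bin layout has $\sup_z\operatorname{tr}\operatorname{Cov}\hat m(z)=O(\kappa)$, and $\mathbb E\hat m\to m$ uniformly on compact sets. In particular, the V-kernel $\operatorname{Cov}[\hat m(z),\hat m(z')]/(tt')$ tends to zero uniformly.*

See Appendix A for the proof. Moments describe typical bins. But a trajectory crosses many bins, and one bin that pushes it backward can stop it. We therefore need to know which atypical bins exist.

**Counting rare bins.** A bin receives an approximately Poisson number $N$ of samples, with mean $n=P/F$. Given $N$, its label frequencies are near $\nu$ with probability roughly $e^{-N\rho}$, where $\rho=\mathrm{KL}(\nu\|\pi)$. Averaging over $N$ gives $e^{-n\psi(\rho)}$, where
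$$\psi(\rho)=1-e^{-\rho}.$$
Among $F\approx e^{nr}$ bins, we expect to see $\nu$ when $\psi(\rho)<r$. This motivates the *budget*
$$R=\log\frac1{1-r}\quad(r<1),\qquad R=\infty\quad(r\ge1). \tag{2}$$
Such extremes of averages over logarithmically many observations go back to Erdős & Rényi (1970); see Varron & Maumy (2012) for related laws for local sums. Our task is to determine their effect on the flow.

**Admissible paths.** Define the cost of using the denoiser value $y$ at $z$ by
$$I(z,y)=\min\{\mathrm{KL}(\nu\|\pi(z)):\langle\nu\rangle=y\},$$
with $I=\infty$ for $y\notin H$. An absolutely continuous path is *$R$-admissible* if its *control* $y=x'+x$ satisfies
$$y(u)\in H,\qquad I\big((x(u),u),y(u)\big)\le R\qquad\text{for almost every }u .$$
Let $\mathcal Q_R$ be the set of laws of $X(U)$, where $X$ is a random $R$-admissible path with $X(0)\sim p_{noise}$. The set $\mathcal Q_0$ contains only the output of the exact PF-ODE.

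## 4 Models with a vanishing V-kernel can still generalize

Our main result says that the budget cannot be exceeded, and that every distribution it permits is attained.

**Proposition 4.1 (The distributions that target noise can produce).** *Fix the training set, $T$ and $\epsilon$. Assume (1), and define $R$ by (2).*

*(a) For every bin layout, $d(\hat q,\mathcal Q_R)\to0$ in probability.*

*(b) For every $q\in\mathcal Q_R$, there is a bin layout for which $d(\hat q,q)\to0$ in probability.*

See Appendices B and C for the proofs. Part (b) may seem unlikely, since the bins with a prescribed atypical value are rare and lie at unknown locations. The sampler finds them by itself.

Suppose we want the value $y$ in a small region. Write $y$ as the mean of a tilted posterior $\nu_a\propto\pi_ae^{\theta\cdot\mu_a}$. Cut the region into thin slices that are perpendicular to $\theta$ and move with the desired velocity $y-x$. A trajectory drifts through typical slices until it meets one that pushes it back, and is then carried along with the slices.

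This fixes only one component of the velocity. But the cheapest label distribution that can stop the trajectory is $\nu$, and the trajectory stops before meeting any appreciably more expensive one. This fixes the remaining components. The last step is a form of the conditioning principle for information projections (Csiszár, 1984).

## 5 The gaps that can be filled form the flow complex

Which new points can be generated? We now let $\epsilon\to0$, after $P\to\infty$ and with $T$ fixed, and write $\mathcal Q_R^\epsilon$ for $\mathcal Q_R$. Call $y$ *generable* if every neighborhood $O$ of $y$ satisfies
$$\limsup_{\epsilon\to0}\ \sup_{q\in\mathcal Q^\epsilon_R}q(O)>0 .$$

Let $\Pi(y)$ be the set of training examples nearest to $y$, and consider
$$\dot y\in y-\operatorname{conv}\Pi(y). \tag{3}$$
Here $\operatorname{conv}\Pi(y)$ is the subdifferential of the convex function $\Psi=\max_a\ell_a$, where $\ell_a(y)=\mu_a\cdot y-|\mu_a|^2/2$. Hence (3) has a unique locally Lipschitz solution $\Phi_s(y)$, $s\ge0$, from each initial point (Brézis, 1973, Ch. III).

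Up to a change of speed, $\Phi$ is steepest ascent of the distance to the training set. The **flow complex** $\Gamma$ is the set of points whose orbit is bounded. Equivalently, it is the union of the stable manifolds of the critical points of the distance (Giesen & John, 2003).

**Proposition 5.1 (Three phases).** *The set of generable points is the training set if $r=0$, the flow complex $\Gamma$ if $0<r<1$, and the convex hull $H$ if $r\ge1$. Moreover:*

*(a) If $r<1$ and $\eta>0$, there are $C,c>0$ such that every $q\in\mathcal Q_R^\epsilon$ gives mass at most $Ce^{-c/\epsilon^2}$ to $\{y:\operatorname{dist}(y,\Gamma)\ge\eta\}$.*

*(b) If $r\ge1$, every probability distribution on $H$ is a limit of members of $\mathcal Q^\epsilon_R$.*

The case $r=0$ is the known memorization of the exact flow. The middle phase rests on a fact about that flow which may be useful elsewhere.

**Proposition 5.2 (Inversion detects the flow complex).** *Let $x_\epsilon(y)$ be the seed that the exact PF-ODE with cutoff $\epsilon$ maps to $y$. As $\epsilon\to0$, it stays bounded if $y\in\Gamma$, and has norm at least $c(y)/\epsilon$, with $c(y)>0$, otherwise.*

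See Appendix D for both proofs. Neither requires the data to be in general position. The budget is useful early in sampling, when the posterior is spread out. At that stage, any positive budget can gather a ball of seeds onto a trajectory of the exact flow. This is why the generable set does not depend on $r\in(0,1)$.

## 6 The reach of variance: consequences and examples

**Which examples can be blended.** For three examples forming an acute triangle, $\Gamma$ is the filled triangle. For an obtuse triangle, it consists of the two shorter sides. In the obtuse case, no layout with $r<1$ fills the interior or the long side. Once $r\ge1$, a suitable layout puts almost all its mass there.

**An ordinary grid exhibits static friction.** Let $D=1$. Cut time into $K$ slabs of equal mass, where $K$ divides $F$, $K\to\infty$ and $K=F^{o(1)}$. Cut each slab into $F/K$ intervals of equal mass, and smooth the edges at scale $P^{-3}$. This layout is not designed for any output.

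**Proposition 6.1 (Grids freeze trajectories in gaps).** *Use this grid, and assume (1) with $0<r<1$. Let $Q\subset Z$ be compact. The following limits hold in probability, uniformly over pieces of learned trajectories that stay in $Q$ during $[u_1,u_2]$.*

*(a) If $x\in\operatorname{ri}H$ and $I(z,x)<R$ for all $z=(x,u)\in Q$, then $x(u_2)-x(u_1)\to0$.*

*(b) If $I(z,x)>R$ on $Q$, then $\int_{u_1}^{u_2}|\hat m-m|\,du\to0$ along the piece.*

See Appendix E for the proof. The sampler stands still where it can afford to, and follows the exact flow where it cannot.

For the training set $\{-1,1\}$ and $\epsilon\le1$,
$$I(z,x)\le x^2+\log\cosh(x/t^2)\le2x^2/\epsilon^4\qquad(|x|\le1).$$
So seeds with $|x|<\epsilon^2\min(1,\sqrt{R/2})$ are asymptotically returned unchanged. The interval $[-\frac12,\frac12]$ then has mass at least of order $\epsilon^2$, compared with $O(e^{-1/8\epsilon^2})$ under the exact flow.

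**The noisy target is responsible.** Suppose $r<1$, and replace each target $\mu_{a^{(i)}}$ by its mean $m(z^{(i)})$. With probability tending to one no bin is empty (Appendix B), so (B3) gives $\hat m\to m$ locally uniformly. Every layout then reproduces the exact flow, including those of Proposition 4.1(b).

**The deterministic sampler is also needed.** For the reverse SDE, Girsanov's theorem bounds the KL divergence between the exact and learned outputs by $\int t^{-2}\,\mathbb E|\hat m-m|^2du$, evaluated along the exact process. This tends to zero by Proposition 3.1 and bounded convergence. The same trained model can therefore generalize under the PF-ODE and memorize under the SDE.

## 7 Discussion

For bin features, we have characterized what generalization through variance can do when $F/P\to0$.

**The proxy score covariance is a first approximation.** Near $y=m(z)$, the cost is $\frac12(y-m)^T(t^4\mathbf C)^{-1}(y-m)$ to leading order, where $\mathbf C$ is the proxy score covariance of Vastola (2025), restricted to $E$. So $\mathbf C$ gives the shape of the control set for small $r$. The size of that set is determined by extreme values, which the limiting V-kernel does not record.

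**Persistence in time matters.** Vastola (2025) speculated that temporal correlations could keep trajectories in the regions between examples. Proposition 6.1 is a case where this provably happens: bins last much longer than the time needed to cross them.

**Limitations of theoretical approach.** We fix $D$ and $M$, and give no rates. The mechanism uses bins that are very thin in one direction, and a coarse ODE solver could step over them. Our results describe the range of a model class, and do not say which point in that range a neural network would select.

## References

- Ambrosio, Gigli & Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed.
- Baptista, Dasgupta, Kovachki, Oberai & Stuart (2025). Memorization and regularization in generative diffusion models. arXiv:2501.15785.
- Beyler & Bach (2025). Convergence of deterministic and stochastic diffusion-model samplers. arXiv:2508.03210.
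- Brézis (1973). *Opérateurs maximaux monotones*.
- Brown (1986). *Fundamentals of Statistical Exponential Families*.
- Cont (2026). Probability flow ODEs in score-based and reflected diffusion models. arXiv:2610.03846.
- Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Erdős & Rényi (1970). On a new law of large numbers. *J. Analyse Math.* 23.
- Giesen & John (2003). The flow complex: a data structure for geometric modeling. *SODA*.
- Karras, Aittala, Aila & Laine (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
- Li, Di & Gu (2024). Unified convergence analysis for score-based diffusion models with deterministic samplers. arXiv:2410.14237.
- Liu & Zuazua (2025). A PDE perspective on generative diffusion models. arXiv:2511.05940.
- Liu & Zuazua (2026). Convergence of singular dynamics driven by mixed logarithmic heat gradients. arXiv:2605.12231.
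- *Off-support geometry of few-step diffusion and flow matching*. arXiv:2612.43481.
- Varron & Maumy (2012). Non standard functional limit laws for the increments of the compound empirical distribution function. arXiv:1201.5528.
- Vastola (2025). Generalization through variance: how noise shapes inductive biases in diffusion models. *ICLR*. arXiv:2504.12532.
- Wan, Wang, Mishne & Wang (2025). Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
- Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

# Appendix

Throughout, $n=P/F\to\infty$ and $\Delta=\operatorname{diam}H$. For $\Lambda\ge\Delta$, let $\mathbb B_\Lambda$ be the closed ball of radius $\Lambda$ about the origin, and let $Z_\Lambda=\mathbb B_\Lambda\times[0,U]$. A path with control in $H$ that starts in $\mathbb B_\Lambda$ stays there.

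## A The cost function and the statistics of a single bin

In this appendix, we collect standard tools and prove Proposition 3.1.

### A.1 Properties of the cost

The function $I$ is jointly lower semicontinuous, convex in $y$, and zero at $y=m(z)$. For $y\in H$, its definition gives
$$|I(z,y)-I(z',y)|\le\max_a|\log\pi_a(z)-\log\pi_a(z')| . \tag{4}$$
Since $\nabla_x\log\pi_a=(\mu_a-m)/t^2$, the cost is Lipschitz in $x$ with constant $L=\Delta/\epsilon^2$. Pinsker's inequality gives
$$|\langle\nu'\rangle-\langle\nu\rangle|\le\Delta\sqrt{\mathrm{KL}(\nu'\|\nu)} . \tag{5}$$

For $y\in\operatorname{ri}H$, there is a unique $\theta\in E$ such that $\nu_a\propto\pi_a(z)e^{\theta\cdot\mu_a}$ has mean $y$ (Brown, 1986, Thm. 3.6). By the implicit function theorem, $\theta$ is continuous in $(z,y)$. Expanding the logarithms shows that every probability vector $\nu'$ satisfies
$$\mathrm{KL}(\nu'\|\pi(z))=\mathrm{KL}(\nu'\|\nu)+\theta\cdot(\langle\nu'\rangle-y)+\mathrm{KL}(\nu\|\pi(z)). \tag{6}$$
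Hence $I(z,y)=\mathrm{KL}(\nu\|\pi(z))$, and $I$ is continuous on $Z\times\operatorname{ri}H$.

### A.2 Large deviations in one bin

In the *Poisson model*, the number of samples is Poisson with mean $P$, so disjoint sets receive independent samples. Conditioning on there being exactly $P$ samples recovers the original model. This multiplies any probability by at most $3\sqrt P$.

For $A\subset Z$, let $n_A=Pp(A)$ and let $\pi^A$ be the $p$-average of $\pi$ over $A$. Let $N$ and $\hat\nu$ be the number of samples in $A$ and their empirical label distribution.

**Lemma A.1.** *(i) In either model, for $0<\rho'<\rho$,*
$$\Pr\big(N=0\text{ or }\mathrm{KL}(\hat\nu\|\pi^A)\ge\rho\big)\le Ce^{-n_A\psi(\rho')},$$
*where $C$ depends only on $M$ and $\rho-\rho'$.*

*(ii) In the Poisson model, fix $\beta,c>0$. As $n_A\to\infty$, uniformly over $\nu$ and $\pi^A$ with entries at least $c$,*
$$\Pr\big(N\ge1,\ |\langle\hat\nu\rangle-\langle\nu\rangle|\le\beta\big)\ge e^{-n_A\psi(\mathrm{KL}(\nu\|\pi^A))-o(n_A)} .$$

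*Proof.* (i) Given $N$, the labels are independent with law $\pi^A$. The method of types bounds the conditional probability by $(N+1)^Me^{-N\rho}\le Ce^{-N\rho'}$, and this bound also holds for $N=0$. In either model, $\mathbb Ee^{-N\rho'}\le e^{-n_A\psi(\rho')}$.

(ii) Put $b=e^{-\mathrm{KL}(\nu\|\pi^A)}$. The label counts are independent Poisson variables with means $n_A\pi^A_a$. By Stirling's formula, the probability that they equal $\lceil n_Ab\nu_a\rceil$ has logarithm
$$-n_A\big[b\log b+b\,\mathrm{KL}(\nu\|\pi^A)-b+1\big]+O(\log n_A)=-n_A(1-b)+O(\log n_A).$$
For these counts, $\hat\nu=\nu+O(1/n_A)$. ∎

### A.3 Proof of Proposition 3.1

Let $m_j=\langle\pi^{A_j}\rangle$, and let $N_j$ count the samples in $A_j$. In either model,
$$\mathbb E|w_j-m_j|^2\le\mathbb E\frac{2\Delta^2}{N_j+1}\le\frac{2\Delta^2}{Pp(A_j)}=O(\kappa). \tag{7}$$
By convexity, $\mathbb E|\hat m(z)-\sum_j\phi_j(z)m_j|^2=O(\kappa)$ uniformly in $z$. By (B3), $\sum_j\phi_jm_j\to m$ uniformly on compact sets. ∎

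## B The budget cannot be exceeded: details

In this appendix, we prove Proposition 4.1(a). We first show that a small overspend can be repaired.

**Lemma B.1.** *Let $0<R<\infty$ and $\eta>0$. There is $\sigma\in(0,R)$ such that every $(R+\sigma)$-admissible path is uniformly within $\eta$ of an $(R-\sigma)$-admissible path with the same seed. The new path depends measurably on the old one.*

*Proof.* Put $b=2L\Delta/R$ and $\lambda(u)=\lambda_0e^{bu}$, where $\lambda_0>0$ is so small that $\lambda(U)\le\min(1,b\eta/\Delta)$. Put $\sigma=\lambda_0R/4$. Given a path $x$ with control $y$, solve
$$\tilde x'=(1-\lambda)y+\lambda m(\tilde x,u)-\tilde x,\qquad\tilde x(0)=x(0).$$
Then $|\tilde x-x|\le\Delta\int_0^u\lambda\le\Delta\lambda(u)/b\le\eta$. By convexity and (4), the new cost is at most
$$(1-\lambda)(R+\sigma+\lambda R/2)\le R+\sigma-\lambda R/2\le R-\sigma. \qquad∎$$

*Proof of Proposition 4.1(a).* If $r\ge1$, then $\hat q\in\mathcal Q_\infty$ because $\hat m$ takes values in $H$.

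Let $r<1$, and take $R<\rho_1<\rho_2<\rho$. By Lemma A.1(i) and (B2), the probability that some bin is empty or has $\mathrm{KL}(\hat\nu_j\|\pi^{A_j})\ge\rho_2$ is at most
$$CFe^{-(1-o(1))n\psi(\rho_1)}=e^{n(r-\psi(\rho_1)+o(1))}\to0,$$
since $\psi(\rho_1)>\psi(R)=r$.

By (B3), $\log\pi_a^{A_j}-\log\pi_a(z)\to0$ uniformly over $z\in Z_\Lambda$ and $j$ with $\phi_j(z)>0$. Convexity then shows that, with probability tending to one,
$$\sup_{z\in Z_\Lambda}I(z,\hat m(z))\le\rho . \tag{8}$$

If $R>0$, take $\rho=R+\sigma$. Apply Lemma B.1 to the learned trajectories with seeds in $\mathbb B_\Lambda$, and use the exact flow for the other seeds. This gives $d(\hat q,\mathcal Q_R)\le\eta+p_{noise}(\mathbb B_\Lambda^c)$, where $\eta$ and $\Lambda$ are arbitrary.

If $R=0$, then (5) and (8) give $\sup_{Z_\Lambda}|\hat m-m|\to0$ in probability. Grönwall's inequality finishes the proof. ∎

## C Every permitted distribution is attained: details

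In this appendix, we prove Proposition 4.1(b). Assume $r>0$ until the last paragraph. Fix $q\in\mathcal Q_R$, $\eta>0$, and $\Lambda\ge\Delta$ with $p_{noise}(\mathbb B_\Lambda^c)\le\eta$.

### C.1 Reducing to a Lipschitz denoiser

For a field $g$, let $q_g$ be the output law of $x'=g-x$, with seeds outside $\mathbb B_\Lambda$ sent to the origin.

**Lemma C.1.** *There is a continuous $g:Z_{\Lambda+1}\to\operatorname{ri}H$, Lipschitz in $x$, with $I_*:=\max_zI(z,g(z))<R$ and $d(q_g,q)\le2\eta$.*

*Proof.* We use the Markovian projection familiar from flow matching. If $R=\infty$, the cost estimates below can be skipped, since $I$ is bounded on $Z_{\Lambda+1}\times H$.

Start from a random admissible path with output $q$, and make three changes, each of which alters the output law arbitrarily little. First, make the path $(R-\sigma)$-admissible using Lemma B.1. Second, with a small independent probability, replace it by the exact trajectory from the same seed. Call the result $X$, and let $Y$ be a jointly measurable version of its control that obeys the constraint at all times. Third, put $\tilde X=X+e^{-u}\xi$, where $\xi$ is independent and has a smooth density supported in a small ball of radius at most $\sigma/2L$. Then $\tilde X'=Y-\tilde X$.

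Let $\chi_u$ be the density of $e^{-u}\xi$, and define
$$f(x,u)=\mathbb E\,\chi_u(x-X(u)),\qquad g_0(x,u)=\frac{\mathbb E[Y(u)\chi_u(x-X(u))]}{f(x,u)} .$$
The exact trajectories have full support at each time, and their controls lie in $\operatorname{ri}H$. So the continuous function $f$ is positive, and $g_0$ takes values in $\operatorname{ri}H$. The field $g_0$ is locally Lipschitz in $x$, uniformly in $u$. Jensen's inequality and (4) give $I(z,g_0(z))\le R-\sigma/2$.

The density $f$ of $\tilde X$ solves the continuity equation with velocity $g_0-x$. For a locally Lipschitz velocity that is integrable against the solution, the solution is the pushforward of its initial value by the flow (Ambrosio et al., 2008, Prop. 8.1.8). As $\xi$ shrinks, $f(\cdot,0)\to p_{noise}$ in total variation. We may therefore assume $d(q_{g_0},q)<2\eta$.

Finally, let $g(x,u)$ be the average of $g_0(x,\cdot)$ over $[u-\alpha,u+\alpha]\cap[0,U]$. This field is continuous, takes values in $\operatorname{ri}H$, and obeys the same Lipschitz bound. By (4), its cost on $Z_{\Lambda+1}$ is at most $R-\sigma/4$ for small $\alpha$. Along each $g_0$-trajectory, $\int|g-g_0|\,du\to0$ as $\alpha\to0$, by Lebesgue differentiation and the Lipschitz bound. Grönwall's inequality gives $q_g\to q_{g_0}$. ∎

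### C.2 Constructing the bins

Since $I_*<R$, we can choose $\varrho$, and then any sufficiently small $\delta>0$, with
$$\psi(I_*+\delta)<\varrho<\min(r,1).$$
Put $K=\lceil(Fe^{-n\varrho})^{1/(D+1)}\rceil$ and $h=U/K$. Because $n/\log F\to1/r$, we have $K\ge F^c$ for some $c>0$. Hence
$$Fh^{D+1}\asymp e^{n\varrho},\qquad nh\to0,\qquad\log P=o(K). \tag{9}$$

**Blocks.** Cut time into $K$ slabs of length $h$. In each slab, cut space by a cubic grid of side $nh$, with an independent uniform shift. Call the resulting space-time boxes *blocks*.

For a block $B$ meeting $Z_\Lambda$, with center $z_B=(x_B,u_B)$, put $y=g(z_B)$ and $v=y-x_B$. Let $\theta$ and $\nu$ be the tilt and tilted posterior at $(z_B,y)$. Choose a unit vector $\hat\theta\in E$ with $\theta=|\theta|\hat\theta$, and set
$$\zeta(x,u)=\hat\theta\cdot(x-uv).$$
On all other blocks, set $\zeta=x_1$.

**Slices.** Let $\Lambda_P\to\infty$. Cut each block $B$ meeting $Z_{\Lambda_P}$ into $\lfloor Fp(B)\rfloor$ slices of equal mass along level sets of $\zeta$. Cut the remainder of $Z$ along level sets of $x_1$ into equal masses, so that there are $F$ cells in all.

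By (9), if $\Lambda_P$ grows slowly enough, then $\max_B1/(Fp(B))$ is negligible compared with the mass of the remainder. This maximum bounds the total rounding error $\sum_B1/F$. So all cells have mass $(1+o(1))/F$, uniformly.

**Smoothing.** Extend the partition to $u<0$ by its section at $u=0$. Convolve each indicator with a smooth probability density that is positive exactly on $\{|x|<\tau,\ 0<u<\tau\}$, where $\tau=P^{-3}$. A feature at time $u$ then depends only on cells at earlier times, and each core lies in the closure of its cell.

Cell boundaries lie in $O(F)$ hyperplanes, so the mass outside the cores is $O(F\tau)$. Thus (B1)–(B3) hold uniformly in the shifts. Each slice has $\zeta$-width at least $c/F\gg\tau$.

### C.3 Following a trajectory through one slab

Work in the Poisson model, and fix a seed in $\mathbb B_\Lambda$. The trajectory's position $x_*$ at the start $u_*$ of a slab depends only on the shifts and samples of earlier slabs. Condition on these.

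Let $B$ be the block containing $(x_*,u_*)$, and put
$$\zeta_*=\zeta(x_*,u_*),\qquad\iota=I(z_B,y),\qquad W=\lceil e^{n\psi(\iota+\delta)}\rceil .$$
Tilting $\nu$ further by a small multiple of $\pm\hat\theta$ gives $\nu^\pm$ with
$$\pm\hat\theta\cdot(\langle\nu^\pm\rangle-y)\ge2\beta,\qquad\mathrm{KL}(\nu^\pm\|\pi(z_B))\le\iota+\delta/2 .$$
Here $\beta>0$ can be chosen independently of $B$ and $P$. Indeed, $\nu$ ranges over a compact set of positive vectors, so the variance of $\hat\theta\cdot\mu_a$ under $\nu$ is bounded below.

Call the slab *good* if the following three events occur. We check that each fails with conditional probability $o(1)$, uniformly.

**(G1)** *The point $x_*$ is at least $(2\Lambda+2)h$ from the boundary of its cube.*

This fails with probability $O(1/n)$ over the shift. On (G1), the trajectory stays at least $2h$ from that boundary during the slab, since its speed is at most $2\Lambda$. The ball of radius $h$ about $x_*+(u-u_*)v$ also stays in the cube.

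So each of the two sets $B\cap\{0<\pm(\zeta-\zeta_*)<h/n\}$ has volume at least $ch^{D+1}/n$. Its mass is at least $c'e^{n\varrho}/(nF)\gg W/F$. Hence there are $W$ slices on each side of the starting slice, all within $\{|\zeta-\zeta_*|<h/n\}$.

**(G2)** *These $2W+1$ slices are nonempty and satisfy $\mathrm{KL}(\hat\nu_j\|\pi(z_B))\le\iota+4\delta$.*

For these slices, $\log\pi^{A_j}_a-\log\pi_a(z_B)=o(1)$. By Lemma A.1(i) with $\rho=\iota+3\delta$, the failure probability is at most $CWe^{-(1-o(1))n\psi(\iota+2\delta)}\to0$.

**(G3)** *One of the $W$ lower slices has $\hat\theta\cdot(w_j-y)\ge\beta$, and one of the $W$ upper slices has $\hat\theta\cdot(w_j-y)\le-\beta$.*

By Lemma A.1(ii) applied to $\nu^\pm$, each slice independently qualifies with probability at least $e^{-n\psi(\iota+\delta/2)-o(n)}$. This is much larger than $1/W$, so the failure probability tends to zero.

**Velocity in a good slab.** Along the trajectory,
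$$\zeta'=\hat\theta\cdot(\hat m-y)+O(nh). \tag{10}$$
During the first $\tau$ units of time, $\zeta$ moves by less than half the width of any slice. After that, $\hat m=w_j$ whenever the trajectory is on the middle level of slice $j$. By (G3) and (10), it cannot cross the middle levels of the two special slices.

So $|\zeta-\zeta_*|\le h/n$ throughout the slab. After time $u_*+\tau$, only the features in (G2) are active along the trajectory. The time average $\bar y$ of $\hat m$ over the slab is therefore $\langle\bar\nu\rangle+O(\tau/h)$, where $\bar\nu$ is a mixture of the $\hat\nu_j$ in (G2).

Convexity gives $\mathrm{KL}(\bar\nu\|\pi(z_B))\le\iota+4\delta$. Integrating (10), and using that $\theta$ is bounded, gives $\theta\cdot(\langle\bar\nu\rangle-y)=o(1)$. Identity (6) now yields $\mathrm{KL}(\bar\nu\|\nu)\le4\delta+o(1)$. By (5), for large $P$,
$$|\bar y-g(z_B)|\le3\Delta\sqrt\delta . \tag{11}$$

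### C.4 Summing over slabs

For large $P$, each slab is bad with conditional probability at most $\delta/2$. By Hoeffding's inequality, more than $\delta K$ slabs are bad with probability at most $e^{-\delta^2K/2}$. By (9), this still tends to zero after multiplication by $3\sqrt P$, so we may return to the original model.

Suppose at most $\delta K$ slabs are bad. Then (11) and the uniform continuity of $g$ give
$$\sup_u\Big|\int_0^u(\hat m-g)(x(u'),u')\,du'\Big|\le C\sqrt\delta .$$
By Grönwall's inequality, the learned trajectory ends within $C'\sqrt\delta$ of the $g$-trajectory from the same seed, where $C'$ does not depend on $\delta$. Choose $\delta$ with $C'\sqrt\delta\le\eta$, and integrate over seeds. This gives
$$\limsup_P\mathbb E\,d(\hat q,q)\le4\eta,$$
where the expectation is over both samples and shifts.

For each $P$, some deterministic choice of shifts does at least as well as the average. We thus have a bin layout for each $\eta=1/k$. Letting $k\to\infty$ sufficiently slowly with $P$ preserves (B1)–(B3) and gives $\mathbb E\,d(\hat q,q)\to0$.

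If $r=0$, then $\mathcal Q_R$ is a singleton, and any layout works by part (a). One is obtained from Section C.2 by using $\zeta=x_1$ and blocks that shrink sufficiently slowly. ∎

## D The flow complex: details

In this appendix, we prove Propositions 5.1 and 5.2. We run paths from output to seed, using $s=U-u$, so that $t=\epsilon e^s$. A reversed path satisfies $\dot y=y-g$, where $g(s)\in H$ is its control.

### D.1 Two estimates for reversed paths

For $s'\le s$, the point $y(s')$ is a convex combination of $y(s)$, with weight $e^{s'-s}$, and a point of $H$. Hence
$$\operatorname{dist}(y(s),H)\ge e^{s-s'}\operatorname{dist}(y(s'),H). \tag{12}$$
This also applies to $\Phi$. Monotonicity of $\partial\Psi$ makes $\Phi_s$ Lipschitz with constant $e^s$. So $\Gamma=\{y:\Phi_s(y)\in H\text{ for all }s\}$ is compact.

Next, every reversed $R$-admissible path with $R<\infty$ satisfies
$$|y(s)-\Phi_s(y(0))|\le t\sqrt{2s(R+\log M)} . \tag{13}$$
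To see this, write $g=\langle\nu\rangle$ with $\mathrm{KL}(\nu\|\pi)\le R$. Since $\pi_a\le e^{(\ell_a-\Psi)/t^2}$ and the entropy of $\nu$ is at most $\log M$,
$$\sum_a\nu_a\ell_a(y)\ge\Psi(y)-t^2(R+\log M).$$
Let $\bar y=\Phi_s(y(0))$, with control $\bar g\in\partial\Psi(\bar y)$. Then
$$\Psi(\bar y)\ge\sum_a\nu_a\ell_a(y)+g\cdot(\bar y-y),\qquad\Psi(y)\ge\Psi(\bar y)+\bar g\cdot(y-\bar y).$$
Adding the three inequalities gives $(g-\bar g)\cdot(y-\bar y)\ge-t^2(R+\log M)$. So $|y-\bar y|^2/t^2$ has derivative at most $2(R+\log M)$, which proves (13).

### D.2 Points outside the flow complex require large seeds

By (12), the open sets $\{y:\operatorname{dist}(\Phi_s(y),H)>2\}$ increase with $s$ and cover $\Gamma^c$. The one with $s=0$ has compact complement. So one of them, say with $s=s_0$, contains $\{y:\operatorname{dist}(y,\Gamma)\ge\eta\}$.

Let an $R$-admissible path, with $R<\infty$, have its output in the latter set. For small $\epsilon$, (13) gives $\operatorname{dist}(y(s_0),H)\ge1$. By (12), its seed has norm at least $e^{-s_0}T/\epsilon$. A Gaussian tail bound proves Proposition 5.1(a). The case $R=0$ proves the second half of Proposition 5.2.

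### D.3 Points of the flow complex have bounded seeds

Fix $y_0\in\Gamma$, and let $\bar y(s)=\Phi_s(y_0)$.

**The orbit stops in finite time.** Let $\omega(s)=\min_a|\bar y(s)-\mu_a|^2$. For almost every $s$, we have $\dot\omega=2(\bar y-\mu)\cdot\dot{\bar y}$ for all $\mu\in\Pi(\bar y)$. This holds because $|\bar y-\mu|^2-\omega$ is nonnegative and vanishes at that time.

So $\dot{\bar y}$ is orthogonal to the affine hull of $\Pi(\bar y)$. The control $\bar y-\dot{\bar y}$ is therefore the projection of $\bar y$ onto that hull, which is the circumcenter of $\Pi(\bar y)$. Writing $\rho_\Pi$ for the circumradius, we obtain
$$\dot\omega=2|\dot{\bar y}|^2=2(\omega-\rho_\Pi^2).$$

Thus $\omega$ increases to a finite limit $\omega_\infty$. Suppose it never reaches this limit. There are finitely many circumradii, so $\rho_\Pi^2\le\omega<\omega_\infty$ implies $\rho_\Pi^2\le\omega_\infty-c$ for some $c>0$. Then $\dot\omega\ge c$ eventually, a contradiction. So from some time $s_0$ on, $\bar y$ equals a point $y_\infty\in\operatorname{conv}\Pi(y_\infty)$.

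**An approximate solution near $y_\infty$.** Consider the face of $\operatorname{conv}\Pi(y_\infty)$ that has $y_\infty$ in its relative interior, and let $S$ be the set of points of $\Pi(y_\infty)$ on it. Choose $v$ such that $v\cdot(\mu-y_\infty)$ is zero on $S$ and negative on $\Pi(y_\infty)\setminus S$. Choose $\theta$ such that weights proportional to $e^{\theta\cdot\mu}$ on $S$ have mean $y_\infty$. Put
$$y^*=y_\infty+tv+t^2\theta .$$

Up to a common constant, the log posterior weight of $\mu$ at $y^*$ is
$$-\frac{|\mu-y_\infty|^2}{2t^2}+\frac{v\cdot(\mu-y_\infty)}{t}+\theta\cdot\mu .$$
So examples outside $S$ have weight $O(e^{-c/t})$. Suppressing the time argument, $m(y^*)=y_\infty+O(t^2)$ for $0<t\le T$. Since $\dot y^*=tv+2t^2\theta$, this gives
$$\dot y^*=y^*-m(y^*)+O(t^2).$$

**Comparison.** Let $y(s)$ be the exact reversed trajectory from $y_0$. By (13), $|y-y^*|/t$ is bounded at $s=s_0$, independently of $\epsilon$.

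The map $m$ is monotone in $x$, because its Jacobian is a covariance matrix divided by $t^2$. Hence $\frac{d}{ds}(|y-y^*|/t)\le Ct$. Since $\int_{s_0}^Ut\,ds\le T$, the seed $y(U)$ is bounded independently of $\epsilon$. This completes the proof of Proposition 5.2. ∎

### D.4 Gathering seeds

Let $R>0$ and $y_0\in\Gamma$. Let $x^*(u)$ be the exact trajectory with output $y_0$, and assume $U\ge1$. For $b=b_E+b_\perp\in E\oplus E^\perp$, define
$$x(u)=x^*(u)+e^{-u}\big[(1-u)_+\,b_E+b_\perp\big].$$
This path has seed $x^*(0)+b$, output $y_0+(\epsilon/T)b_\perp$, and control $m(x^*,u)-e^{-u}b_E\mathbf 1_{u<1}$.

For $u\ge1$ its cost is zero, because $\pi$ does not depend on the $E^\perp$ component of $x$. For $u<1$, Proposition 5.2 places $(x^*(u),u)$ in a compact set independent of $\epsilon$. By continuity of $I$, there is $b_0>0$, independent of $\epsilon$, such that the cost is at most $R$ whenever $|b|\le b_0$.

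Use these paths for seeds within $b_0$ of $x^*(0)$, and the exact flow for all others. Since $x^*(0)$ is bounded, the resulting $q\in\mathcal Q^\epsilon_R$ gives mass bounded away from zero to the ball of radius $b_0\epsilon/T$ about $y_0$. So $y_0$ is generable. Together with Section D.2, this settles the phase $0<r<1$.

### D.5 The other two phases

For $r=0$, the exact flow maps the noised data distribution at level $T$ to the one at level $\epsilon$. The former does not depend on $\epsilon$ and is equivalent to $p_{noise}$. So a sequence of sets of seeds has vanishing mass under one exactly when it does under the other. The generable points are therefore the training examples.

For $r\ge1$, (12) places each output within $(\epsilon/T)|X(0)|$ of $H$. Conversely, let $Y$ have any distribution on $H$, and use it as a constant control. The output is $Y+(\epsilon/T)(X(0)-Y)$, which tends to $Y$. This completes the proof of Proposition 5.1. ∎

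## E The rectangular grid: details

In this appendix, we prove Proposition 6.1. Near $Q$, slabs have duration $\asymp1/K$ and bins have width $\asymp K/F$. Divide each slab into *windows* of width $K^{-2}$. A small fixed neighborhood of $Q$ meets $O(K^3)$ windows, each containing $\asymp F/K^3=F^{1-o(1)}$ bins.

The events below fail in a given window with Poisson-model probability at most $\exp(-F^{c})$, for some $c>0$. So in the original model they hold in all these windows with probability tending to one. Smoothing between slabs affects a total time $O(KP^{-3})$, which is negligible.

**(a)** By continuity, there are $\beta>0$ and $\rho<R$ such that, near $Q$, the points $x\pm3\beta$ lie in a compact subset of $\operatorname{ri}H$ and $I(z,x\pm3\beta)\le\rho$. By Lemma A.1(ii), each bin has velocity $w_j-x\ge\beta$ with probability at least $F^{-\psi(\rho)/r-o(1)}$. The same holds for velocity at most $-\beta$.

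Since $\psi(\rho)<r$, every window contains bins of both kinds. A trajectory cannot cross a bin against that bin's velocity. So it moves $O(K^{-2})$ in each slab, and $O(1/K)$ in total.

**(b)** By lower semicontinuity and compactness, there are $\rho>R$ and $\beta>0$ such that $|y-x|\ge\beta$ whenever $z\in Q$ and $I(z,y)\le\rho$. By (8), with probability tending to one the learned speed is at least $\beta$ on $Q$. A piece of trajectory in $Q$ is then monotone, and spends time $O(K/F)$ in the support of each feature.

Fix $\delta>0$, and call a bin *atypical* if $|w_j-m_j|>\delta$. By (7) and Hoeffding's inequality, at most a fraction $\delta$ of the bins in each window are atypical. In one slab, the trajectory meets $O(K)$ windows and hence $O(\delta F/K^2)$ atypical bins. It spends time $O(\delta/K)$ in them.

At all other times, $|\hat m-m|\le\delta+o(1)$. Summing over slabs gives $\int|\hat m-m|\,du=O(\delta)+o(1)$, and $\delta$ is arbitrary. ∎
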